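# A FIXED POINT ALGORITHM FOR AREA-CONTRACTING MAPPINGS AND ITS APPLICATION TO THE EQUILIBRIUM PROBLEM OVER THE FIXED POINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Lipschitz mappings that may stretch lengths but multiply the area of every surface by at most $q<1$. For such a self-mapping of a bounded closed convex set in a Hilbert space, we give an algorithm that finds an $\varepsilon$-approximate fixed point. Its number of evaluations is independent of the dimension, and is polynomial in $1/\varepsilon$ when $q$, the Lipschitz constant and the diameter are fixed. Approximate fixed points still exist for $q=1$, and may fail to exist for any $q>1$. An area contraction of the whole space has an exact fixed point if its range is bounded and its derivative is bounded and uniformly continuous. We apply the algorithm to equilibrium problems over the fixed point set of a nonexpansive mapping, on a bounded domain, when a subgradient step is a Lipschitz area contraction. No monotonicity, Minty solution or condition on the iterates is needed.

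*Keywords and phrases:* equilibrium problem, fixed point problem, area contraction, curve shortening flow, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, for instance $\mathbb R^n$, and let $Pr_C$ be the projection onto $C$. Let $T:C\to C$ be nonexpansive, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [5] over the fixed point set [11] is

$$\text{find } x^*\in Fix(T)\text{ such that } f(x^*,y)\ge 0\text{ for all } y\in Fix(T). \qquad EP(f,Fix(T))$$

For $f(x,y)=\langle F(x),y-x\rangle$ it is a variational inequality.

The classical methods work because they decrease a distance. If $F$ is strongly monotone and Lipschitz, then $I-\lambda F$ is a contraction for small $\lambda>0$. The extragradient method [13] decreases the distance to a Minty solution, that is, a feasible point $x^*$ with $f(y,x^*)\le0$ for all feasible $y$. When such a point exists, Lipschitz variational inequalities over sets with a separation oracle can even be solved in polynomial time [3].

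Hai [6] asked whether equilibrium problems can be solved without monotonicity and Lipschitz-type conditions. Extending a method of Iiduka [10], he studied the iteration

$$\begin{cases} y^k=\operatorname{argmin}\{\lambda_k f(x^k,y)+\frac12\|y-x^k\|^2: y\in C\},\\ z^k=T(y^k),\\ x^{k+1}=\alpha_kx^k+(1-\alpha_k)z^k.\end{cases}$$

His convergence theorem assumes a Minty-type inequality along the iterates, and it assumes $\|x^k-z^k\|=o(\lambda_k)$. Thus the iterates are required to be good approximate fixed points of a composite mapping which need not be nonexpansive. Some structure is needed to find such points. For general Lipschitz mappings the number of evaluations grows exponentially with the dimension [9], and in infinite dimension approximate fixed points need not exist [15].

The structure should survive composition with an arbitrary nonexpansive $T$. Contraction of lengths has this property, and so does the much weaker contraction of areas. This suggests the following question: *Can areas replace lengths in the contraction principle?*

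For differential equations in $\mathbb R^n$, Smith [17] and Li and Muldowney [14] showed that bounded trajectories of smooth area-contracting flows converge to equilibria; see also [20]. Mappings behave differently. The Hénon mapping [8] contracts areas and has chaotic orbits. Averaging with the identity does not reduce the problem to flows: the matrix $\operatorname{diag}(4,0)$ annihilates areas, but $(1-\theta)I+\theta\operatorname{diag}(4,0)$ expands them for small $\theta>0$. Contraction of the areas of all triangles spanned by triples of points, as in [1], is a different requirement, which forces collinear points to have collinear images.

The main goal of this paper is to answer the question for approximate fixed points. Let $C$ have diameter at most one, and let $S:C\to C$ be $L$-Lipschitz, $L\ge2$, and multiply areas by at most $q\in(0,1)$. For $\varepsilon\in(0,1]$, Theorem 1 finds $x$ with $\|x-Sx\|\le\varepsilon$ after at most

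$$1+\left\lceil\frac{100L}{(1-q)\varepsilon}\right\rceil^{\,12+16\log(4L)/\log(1/q)}$$

evaluations of $S$, in any dimension. No relation between $L$ and $q$ is assumed. Theorem 2 gives the resulting existence theorems without compactness. Theorem 3 treats $EP(f,Fix(T))$ when a subgradient step is a Lipschitz area contraction. To our knowledge, even the existence of approximate fixed points for this class in infinite dimension is new.

The algorithm adapts the "dog chases rabbit" argument for mappings of trees [4, 12], in which a point walks toward its own image. Trees are relevant because Lipschitz mappings that annihilate areas factor through them [19]. For $q>0$ we have no such tree, and we remove thin folds from the path by the curve shortening flow instead. The use of ramps and the decrease of spanning area under this flow come from Altschuler and Grayson [2] and Perelman [16]. Lemma 1(b) is in the spirit of the length comparison in [16] and of the delayed regularity of planar graphs in [18]. We prove all the estimates that we need, apart from the basic properties in Proposition 1.

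Section 2 collects the facts about areas and the flow. Section 3 presents the algorithm and the fixed point theorems. Section 4 contains the application to equilibrium problems and some examples.

## 2. Mathematical Preliminaries

All curves and homotopies are Lipschitz, and $|\gamma|$ denotes the length of a curve $\gamma$. Put $\|a\wedge b\|^2=\|a\|^2\|b\|^2-\langle a,b\rangle^2$. The area of a Lipschitz mapping $u$ from a rectangle into $H$ is
$$\operatorname{Area}(u)=\iint\|\partial_1u\wedge\partial_2u\|.$$

A Lipschitz mapping $S:C\to H$ has *area factor* $q$ if $\operatorname{Area}(S\circ u)\le q\operatorname{Area}(u)$ for every such $u$ with values in $C$. It is an *area contraction* if $q<1$. Area factors multiply under composition, and a $K$-Lipschitz mapping has area factor $K^2$. For a $C^1$ mapping on $H$, the definition is equivalent to
$$\|DS(x)a\wedge DS(x)b\|\le q\|a\wedge b\|\qquad\text{for all }x,a,b.$$
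In $\mathbb R^n$ this says that the product of the two largest singular values of $DS(x)$ is at most $q$.

For two curves with the same endpoints, let $\mathcal A(\alpha,\gamma)$ be the infimum of the areas of homotopies between them that fix the endpoints. This is a pseudometric, and it is subadditive under concatenation. Reparametrizing a curve, or inserting an arc followed by its reverse, costs no area. Coning to a point gives

$$\mathcal A(\alpha,\gamma)\le \tfrac r2(|\alpha|+|\gamma|)\quad\text{if both curves lie in a ball of radius } r. \tag{1}$$

We measure how far a curve is from being short by
$$d_\ell(\gamma)=\inf\{\mathcal A(\alpha,\gamma):|\alpha|\le\ell\}.$$
This quantity has the following properties.

(P1) $d_\ell(\gamma)\le d_\ell(\gamma')+\mathcal A(\gamma,\gamma')$.

(P2) If $\gamma'$ is obtained by adding or deleting arcs of total length at most $r$ at the ends of $\gamma$, then $d_{\ell+r}(\gamma')\le d_\ell(\gamma)$.

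(P3) If $\gamma$ lies in $C$ and $S$ is $L$-Lipschitz with area factor $q$, then $d_{L\ell}(S\circ\gamma)\le q\,d_\ell(\gamma)$.

For (P2), attach the same arcs, or their reverses, to the comparison curve. For (P3), compose the homotopy with $S\circ Pr_C$.

Fix $h,\nu>0$. A curve $c:[0,h]\to H$ is *admissible* if it is smooth, is constant near both ends, and lies in a finite-dimensional subspace. We evolve it by

$$\partial_sc=\frac{\partial_t^2c}{1+\|\partial_tc\|^2},\qquad\text{with both endpoints fixed}. \tag{2}$$

Up to reparametrization, each point of the graph $t\mapsto(t,c(t))$ then moves with velocity equal to the curvature vector.

**Proposition 1** (See [2] and [16, Section 2])**.** *For admissible initial data, (2) has a unique smooth solution for all $s\ge0$, and this solution depends smoothly on parameters. It stays in the convex hull of the initial curve, and $\max_t\|\partial_tc\|$ is nonincreasing in $s$.*

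To match the setting of these references, reflect the graph repeatedly through its endpoints. The result is a smooth periodic curve whose unit tangent has a positive $t$-component, called a ramp. The ratio of the curvature to this component obeys the maximum principle, so no singularity forms. The last two assertions are the maximum principle for $c$ and $\partial_tc$.

We write $Rc$ for the solution of (2) at time $s=\nu$.

Consider a piecewise smooth family of admissible curves $c^\mu$, $0\le\mu\le1$, in a finite-dimensional subspace and with a common left endpoint. Evolve each of them by (2). On the graph with parameter $\mu$ at time $s$, let $\sigma$ be arclength, $\kappa$ the curvature vector, and $l(\mu,s)$ the total length. Let $V$ be the normal component of the derivative of the graph with respect to $\mu$, and put $m(\mu,s)=\int\|V\|\,d\sigma$. A direct computation gives

$$\|V\|\,d\sigma=\sqrt{\|\partial_\mu c\|^2+\|\partial_\mu c\wedge\partial_tc\|^2}\;dt. \tag{3}$$

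**Lemma 1.** (a) *If the right endpoint is also independent of $\mu$, then $m(\mu,s)$ is nonincreasing in $s$.*

(b) *If, in addition, $\int_0^1m(\mu,0)\,d\mu\le\nu/2$, then $l(1,\nu)\le2\,l(0,0)$.*

(c) *Suppose instead that the right endpoint moves with speed at most $b$ as $\mu$ varies. Let $r$ be the distance along the graph to its right endpoint, and put $Y(s)=\int\sinh(r/\sqrt\nu)\|V\|\,d\sigma$. Then $Y(\nu)\le e\,(Y(0)+b\sqrt\nu)$.*

**Proof.** Parametrize the graphs $X$ so that $\partial_sX=\kappa$. This does not change $V$, and it gives $\partial_s(d\sigma)=-\|\kappa\|^2d\sigma$. Let $\tau$ be the unit tangent, let $\nabla$ denote the normal part of a derivative, and write $\partial_\mu X=V+a\tau$. The normal parts of $\partial_s\partial_\mu X$ and $\partial_\mu\kappa$ are, respectively,
$$\nabla_sV+a\nabla_\sigma\kappa\qquad\text{and}\qquad\nabla_\sigma^2V+a\nabla_\sigma\kappa+\langle V,\kappa\rangle\kappa .$$
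Hence $\nabla_sV=\nabla^2_\sigma V+\langle V,\kappa\rangle\kappa$.

For $\theta>0$ put $v=(\|V\|^2+\theta^2)^{1/2}$. Since $|v_\sigma|\le\|\nabla_\sigma V\|$, we get $v_s\le v_{\sigma\sigma}+\|\kappa\|^2v$, that is,

$$\partial_s(v\,d\sigma)\le v_{\sigma\sigma}\,d\sigma. \tag{4}$$

At an endpoint that does not depend on $\mu$, we have $V=0$, $v=\theta$ and $v_\sigma=0$.

(a) Integrate (4) and let $\theta\to0$.

(b) Let $W$ be the integral of $v\,d\sigma$ from the left endpoint to the current point. Then $W_\sigma=v$, and (4) gives $W_s\le v_\sigma$. Therefore
$$\frac d{ds}\int W^2d\sigma\le2\int Wv_\sigma\,d\sigma=2\theta\int v\,d\sigma-2\int v^2d\sigma .$$
Integrating in time and letting $\theta\to0$, we obtain
$$\int_s^\nu\!\!\int\|V\|^2\,d\sigma\,ds'\le m(\mu,s)^2\,l(\mu,s).$$
Since $\partial_sl=-\int\|\kappa\|^2d\sigma$, we also have $\int_s^\nu\!\int\|\kappa\|^2\,d\sigma\,ds'\le l(\mu,s)$.

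Put $J(\mu,s)=\int_s^\nu l(\mu,s')\,ds'$. The first variation formula is $\partial_\mu l=-\int\langle V,\kappa\rangle d\sigma$. Together with the Cauchy-Schwarz inequality and (a), it gives
$$|\partial_\mu J|\le m(\mu,0)\,l(\mu,s),\qquad\text{while}\qquad\partial_sJ=-l(\mu,s).$$
Thus $J$ is nonincreasing along the path $s(\mu)=\int_0^\mu m(\mu',0)\,d\mu'$. As $l$ is nonincreasing in $s$,
$$\tfrac\nu2\,l(1,\nu)\le J(1,s(1))\le J(0,0)\le\nu\,l(0,0).$$

(c) The weight $w=\sinh(r/\sqrt\nu)$ satisfies $w_s\le0$, $w_\sigma\le0$ and $w_{\sigma\sigma}=w/\nu$. At the right endpoint, $w=0$ and $w_\sigma=-1/\sqrt\nu$. Multiply (4) by $w$ and integrate by parts twice. The left boundary term is nonpositive, so
$$\frac d{ds}\int wv\,d\sigma\le\frac1\nu\int wv\,d\sigma+\frac{\sqrt{b^2+\theta^2}}{\sqrt\nu}.$$
Apply Gronwall's inequality and let $\theta\to0$. □

The next lemma is the key to the algorithm. Its second part says that a curve which is within small area of a short curve becomes short under the flow.

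**Lemma 2.** *Let $c$ be admissible. Then*

(a) $d_{\ell+h}(Rc)\le d_\ell(c)+h|c|$.

(b) *If $d_\ell(c)+h|c|<\nu/2$, then $|Rc|\le2(\ell+h)$.*

**Proof.** Let $\delta>d_\ell(c)$. Choose a homotopy $u$ on $[0,1]\times[0,h]$, of area less than $\delta$, from a curve of length at most $\ell$ to $c$.

We may assume that $u$ is a piecewise smooth family of admissible curves. Indeed, project it onto a finite-dimensional subspace containing $c$. Reparametrize it to be constant in each variable near the ends of that variable's interval, and mollify. Finally join the mollification of $c$ linearly to $c$. The length of the first curve does not increase, and the increase in area can be made arbitrarily small.

For $0<w\le h$ put $u_w(\mu,t)=u(\mu,\min\{h,th/w\})$. By (3), the integral $\int m(\mu,0)\,d\mu$ for this family is at most
$$\operatorname{Area}(u)+\frac wh\iint\|\partial_\mu u\|,$$
which is less than $\delta$ for small $w$.

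Continue the family by the curves $c_w=u_w(1,\cdot)$, with $w$ increasing to $h$. We have $\partial_wc_w=-(t/w)\partial_tc_w$, and this vanishes for $t\ge w$. By (3), the continuation contributes at most $h|c|$.

We now have a family with fixed endpoints and with $\int m(\mu,0)\,d\mu<\delta+h|c|$. It starts at a graph of length at most $\ell+h$ and ends at the graph of $c$. Assertion (a) follows from Lemma 1(a) and (3), and assertion (b) follows from Lemma 1(b). □

## 3. Fixed Point Algorithm

**Assumption 1.** We assume

(A1) $C\subset H$ is nonempty, closed and convex, with diameter at most one.

(A2) $S:C\to C$ is $L$-Lipschitz, where $L\ge2$.

(A3) $S$ has area factor $q\in(0,1)$.

The bound on the diameter is a normalization, since rescaling changes neither $L$ nor $q$.

**Problem 1.** Under Assumption 1, given $\varepsilon\in(0,1]$, find $x\in C$ with $\|x-Sx\|\le\varepsilon$.

Put
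$$B=\left\lceil\frac{100L}{(1-q)\varepsilon}\right\rceil,\qquad p=\frac{\log(4L)}{\log(1/q)},\qquad\nu=B^{-6}.$$
Let $j$ be the smallest positive integer with $q^jB\le\nu/4$, and put
$$\Lambda=\lceil5(4L)^{j+1}\rceil,\qquad h=\frac1{B^8\Lambda},\qquad N=\frac\Lambda h=B^8\Lambda^2 .$$
The operator $R$ is taken with these values of $h$ and $\nu$. Fix a smooth function $\chi$ on $\mathbb R$ with $0\le\chi'\le2$, equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$.

**Algorithm 1** (Walking along a smoothed image)

**Step 0.** Choose $x^0\in C$. Set $y^{-1}=x^0$, $t_0=0$ and $k=0$.

**Step 1.** Evaluate $y^k=Sx^k$. If $\|y^k-x^k\|\le\varepsilon$, stop and return $x^k$.

**Step 2.** Parametrize the polygon through $x^0,y^0,\dots,y^k$ by
$$c^k(t)=x^0+\sum_{i=0}^k\chi\!\left(\frac{(N+1)t}h-i\right)(y^i-y^{i-1}),\qquad0\le t\le h,$$
and compute $\beta^k=Rc^k$.

**Step 3.** Let $t_{k+1}$ be the first $t\ge t_k$ with $\|\beta^k(t)-x^k\|=h$. Set $x^{k+1}=\beta^k(t_{k+1})$, increase $k$ by one, and go to Step 1.

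Only Step 1 evaluates $S$. By Proposition 1, all the points lie in $C$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined and solves Problem 1 at some iteration $k\le N$, where*
$$N\le B^{12+16p}.$$

**Proof.** The minimality of $j$ gives $q^{j-1}\ge B^{-8}$, so $(4L)^{j-1}\le B^{8p}$. Hence $\Lambda\le96L^2B^{8p}\le B^{2+8p}$, which gives the bound on $N$. Since $p\le2L/(1-q)\le B/50$, we also have

$$6\log N\le(72+2B)\log B\le100B^2\le\frac{\varepsilon}{2\sqrt\nu}. \tag{5}$$

For $\mu\in[k-1,k]$, define $c^\mu$ by linear interpolation between $c^{k-1}$ and $c^k$, and put $\beta^\mu=Rc^\mu$. Thus $c^\mu$ traces only part of the last edge, which has length at most $Lh$. Let $r(\mu,t)$ be the length of the graph of $\beta^\mu$ over $[t,h]$. This function is continuous, and it is nonincreasing in $t$.

(a) *New edges hardly affect points far from the end.* Suppose that $r(\mu,t)\ge\varepsilon/2$ for all $\mu$ in an interval $I_0\subset[0,N]$ on which $c^\mu$ is defined. We claim that

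$$\|\beta^\mu(t')-\beta^{\mu'}(t')\|\le h/4\qquad\text{for all }\mu,\mu'\in I_0\text{ and }t'\le t. \tag{6}$$

At time $s=0$, the variation $\partial_\mu c^\mu$ has norm at most $Lh$ and vanishes before the last edge. It also satisfies $\partial_\mu c^\mu\wedge\partial_tc^\mu=0$. By (3), $m(\mu,0)\le Lh^2$. Moreover, $V$ is supported within distance $(L+1)h\le\sqrt\nu$ of the right endpoint.

Lemma 1(c) with $b=Lh$ therefore gives $Y(\nu)\le e(2Lh^2+Lh)\le e$. By (3) and (5), for almost every $\mu\in I_0$,
$$\int_0^t\|\partial_\mu\beta^\mu\|\,dt'\le\frac e{\sinh(\varepsilon/(2\sqrt\nu))}\le7N^{-6}.$$
So the function $g=\|\beta^\mu-\beta^{\mu'}\|$ satisfies $\int_0^tg\le7N^{-5}$.

By Proposition 1, each $\beta^\mu$ has Lipschitz constant at most $2(N+1)/h\le N^2$. Since $g(0)=0$, it follows that $g(t')^2\le4N^2\int_0^tg\le28N^{-3}$. This proves (6), because $h\ge1/N$ and $N\ge448$.

(b) *The algorithm is well defined.* Suppose that iteration $k$, with $1\le k\le N$, is reached and does not stop. We show that

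$$r(\mu,t_k)>\varepsilon/2\qquad\text{for all }\mu\in[k-1,k]. \tag{7}$$

For these $\mu$, the right endpoint of $\beta^\mu$ is within $Lh$ of $y^k$. Its distance from $x^k$ therefore exceeds $\varepsilon-Lh$. Since $\beta^{k-1}(t_k)=x^k$, inequality (7) holds at $\mu=k-1$.

If there were a first $\mu$ with $r(\mu,t_k)=\varepsilon/2$, then (6) would give $\|\beta^\mu(t_k)-x^k\|\le h/4$. This would imply $r(\mu,t_k)\ge\varepsilon-Lh-h/4>\varepsilon/2$, which is absurd. So (7) holds.

In particular, $\|\beta^k(t_k)-x^k\|\le h/4$, whereas $\|\beta^k(h)-x^k\|>\varepsilon>h$. Both inequalities also hold for $k=0$. Hence $t_{k+1}$ exists.

(c) *If the algorithm does not stop, then $\beta^N$ is long.* From now on, suppose that it does not stop at any $k\le N$. The numbers $t_k$ increase, so (7) gives $r(\mu,t_k)>\varepsilon/2$ for all $\mu\in[k-1,N]$. By (6),

$$\|\beta^N-\beta^{k-1}\|\le h/4\quad\text{on }[0,t_k],\qquad 1\le k\le N. \tag{8}$$

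Thus $\|\beta^N(t_k)-x^k\|\le h/4$ for all $k\le N$. Consecutive iterates are at distance $h$, so

$$|\beta^N|\ge Nh/2=\Lambda/2. \tag{9}$$

(d) *The path of the iterates is within small area of a short curve.* Let $\gamma^i$ be the polygon through $x^0,\dots,x^i$. For $\ell\ge1$ put
$$D(\ell)=\max_{0\le i\le N}d_\ell(\gamma^i),\qquad\omega=4L^2h\Lambda .$$
Then $D(\ell)$ is finite, and $\omega/(1-q)\le\nu/4$. We shall prove

$$D(4L\ell)\le qD(\ell)+\omega. \tag{10}$$

Let $\mu\in[0,N]$ and $k=\lfloor\mu\rfloor$. Apply (1) to the image of each edge of $\gamma^k$ and its chord. This shows that the polygon through $y^0,\dots,y^k$ is within area $k(Lh)^2\le L^2h\Lambda$ of $S\circ\gamma^k$. The curve $c^\mu$ is this polygon with a segment of length at most one added at each end. Also $|c^\mu|\le1+L\Lambda\le L^2\Lambda$. By (P1)-(P3),

$$d_{L\ell+2}(c^\mu)+h|c^\mu|\le qD(\ell)+\omega/2. \tag{11}$$

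Lemma 2(a) now gives

$$d_{L\ell+3}(\beta^\mu)\le qD(\ell)+\omega/2. \tag{12}$$

Fix $i\ge1$. Let $\mu$ be the smallest number in $[0,N]$ such that $r(\cdot,t_i)\ge\varepsilon/2$ on $[\mu,N]$; it exists by (c). Either $r(\mu,t_i)=\varepsilon/2$, or $\mu=0$ and $r(0,t_i)\le1+h$. In both cases, the part of $\beta^\mu$ after $t_i$ has length at most two.

By (6) and (8), $\|\beta^\mu(t_k)-x^k\|\le h/2$ for $k\le i$. Let $\zeta$ be the curve $\beta^\mu|_{[0,t_i]}$ followed by the segment to $x^i$. By (12) and (P2),

$$d_{L\ell+6}(\zeta)\le qD(\ell)+\omega/2. \tag{13}$$

For $k<i$, Step 3 shows that $\beta^k|_{[t_k,t_{k+1}]}$ stays within $h$ of $x^k$. By (6) and (8), $\beta^\mu|_{[t_k,t_{k+1}]}$ stays within $2h$ of $x^k$. Join the ends of this arc to $x^k$ and $x^{k+1}$, and compare the result with the edge $[x^k,x^{k+1}]$ by (1). Summing over $k$, we get
$$\mathcal A(\zeta,\gamma^i)\le h(|\beta^\mu|+2\Lambda)\le h(2+L\Lambda+2\Lambda)\le3Lh\Lambda\le\omega/2 .$$
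Since $L\ell+6\le4L\ell$, this estimate and (13) prove (10).

By (1), a curve in $C$ of length at most $4L$ is within area $3L$ of its chord. Comparison curves can be projected onto $C$, so
$$D(1)\le D(4L)+3L\le qD(1)+\omega+3L .$$
Hence $D(1)\le B$. Iterating (10), we obtain

$$D((4L)^j)\le q^jB+\frac\omega{1-q}. \tag{14}$$

(e) *The curve $\beta^N$ is short.* Take $\ell=(4L)^j$. By (11) and (14),
$$d_{L\ell+2}(c^N)+h|c^N|\le q^{j+1}B+\frac\omega{1-q}<\frac\nu2 .$$
Lemma 2(b) gives
$$|\beta^N|\le2(L\ell+2+h)\le2(4L)^{j+1}<\Lambda/2 .$$
This contradicts (9), so the algorithm stops. □

**Remark 1.** Theorem 1 counts evaluations of $S$. Equation (2) is taken to be solved exactly in the span of the points already computed. We have not optimized the constants, and we make no claim about practical running time.

Theorem 1 yields existence results without compactness.

**Theorem 2.** (a) *Let $C\subset H$ be nonempty, bounded, closed and convex, and let $S:C\to C$ be Lipschitz with area factor one. Then $\inf_{x\in C}\|x-Sx\|=0$. An $\varepsilon$-approximate fixed point can be found with a number of evaluations depending only on $\varepsilon$, the diameter of $C$ and the Lipschitz constant.*

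(b) *For every $q>1$, the closed unit ball of an infinite-dimensional Hilbert space has a Lipschitz self-mapping $S$ with area factor $q$ and $\inf_x\|x-Sx\|>0$.*

(c) *Let $S:H\to H$ be a Fréchet differentiable area contraction with bounded range. If $DS$ is bounded and uniformly continuous in the operator norm, then $S$ has a fixed point.*

**Proof.** (a) Normalize the diameter, and apply Theorem 1 with accuracy $\varepsilon/2$ to $(1-\varepsilon/2)S+(\varepsilon/2)x^0$. This mapping has area factor $(1-\varepsilon/2)^2$ and is within $\varepsilon/2$ of $S$.

(b) By Lin and Sternfeld [15], every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping $S_0$ with $\inf_x\|x-S_0x\|>0$. For $\theta\in(0,1]$, the mapping $(1-\theta)I+\theta S_0$ has the same property. For small $\theta$, its Lipschitz constant is at most $\sqrt q$.

(c) Suppose that $G=I-S$ has no zero. We construct a nearby area contraction with no approximate fixed points.

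Put $a=1-\sqrt q$ and $\theta=a/100$. Choose $r>0$ such that $\|DG(x)-DG(y)\|\le\theta/2$ whenever $\|x-y\|\le r$.

The spectral subspace of $DS(x)^*DS(x)$ for $(q,\infty)$ has dimension at most one, since a plane inside it would violate the area bound. So $DS(x)$ is the sum of an operator of norm at most $\sqrt q$ and an operator of rank at most one. Consequently, $M=DG(x)$ satisfies

$$\|M^*w\|\ge a\|w\|\quad\text{on a subspace of codimension at most one}. \tag{15}$$

Let $E=\{x:\|G(x)\|\le a\rho/8\}$. Since $G$ is Lipschitz, we can fix $\rho>0$ so small that
$$\rho+2\|G(y)\|/\theta\le r\qquad\text{whenever }x\in E\text{ and }\|y-x\|\le\rho .$$
By Theorem 1, $E$ is nonempty. Fix $x\in E$, and let $y$ range over the ball $\|y-x\|\le\rho$.

Suppose that $P$ is an orthogonal projection and that $PM$ has a right inverse $Q:PH\to H$ with $\|Q\|\le1/\theta$. Then $w\mapsto w-PG(y+Qw)$ is a $\frac12$-contraction of the ball of radius $2\|G(y)\|$ in $PH$. Hence there is a point $y^+$, continuous in $y$, with

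$$PG(y^+)=0,\qquad\|y^+-y\|\le2\|Q\|\,\|G(y)\|. \tag{16}$$

The case $P=I$ cannot occur, because $G$ has no zero. So there is a unit vector $v$ with $\|M^*v\|\le\theta$. For any unit vector $w\perp v$, the plane spanned by $v$ and $w$ meets the subspace in (15) nontrivially. Therefore

$$\|M^*w\|\ge a-\theta\ge a/2. \tag{17}$$

Let $P$ now be the projection onto $v^\perp$. By (17), we can apply (16) with $\|Q\|\le2/a$. Then $G(y^+)$ is a nonzero multiple of $v$ depending continuously on $y$. Choose the sign of $v=v(x)$ so that this multiple is positive.

The function $\langle G(\cdot),v\rangle$ is $2\theta$-Lipschitz on the ball of radius $r$ about $x$. Hence (16) gives

$$\langle G(y),v(x)\rangle\ge-\tfrac14\|G(y)\|\qquad\text{for }\|y-x\|\le\rho. \tag{18}$$

Let $x'\in E$ with $\|x'-x\|\le\rho/2$. Applying (16) at $x'$, we find a point within $\rho/2$ of $x'$ at which $G$ is a positive multiple of $v(x')$. By (18), $\langle v(x'),v(x)\rangle\ge-1/4$. Also $\|M^*v(x')\|\le2\theta$, so (17) gives $\|Pv(x')\|\le6\theta/a=0.06$. It follows that $\|v(x')-v(x)\|\le1/10$.

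Take a maximal subset of $E$ whose points are at least $\rho/40$ apart. On this subset, $v$ is $(4/\rho)$-Lipschitz. By Kirszbraun's extension theorem, followed by projection onto the unit ball, it extends to a $(4/\rho)$-Lipschitz mapping $\tilde v:H\to H$ with $\|\tilde v\|\le1$. By maximality, $\|\tilde v-v\|\le1/5$ on $E$.

Let $0<\eta\le a\rho/16$. Outside $E$, we have $\|G+\eta\tilde v\|\ge\eta$. On $E$, inequality (18) gives
$$\|G+\eta v\|^2\ge\|G\|^2-\tfrac\eta2\|G\|+\eta^2\ge\tfrac{15}{16}\eta^2,$$
and so $\|G+\eta\tilde v\|\ge\eta/2$. Thus $\tilde S=S-\eta\tilde v$ moves every point by at least $\eta/2$.

On the other hand, $\tilde S$ is Lipschitz and maps a large closed ball into itself. It has area factor $q+8L\eta/\rho+16\eta^2/\rho^2$, where $L=\sup\|DS\|$. For small $\eta$ this factor is less than one, contrary to Theorem 1. □

## 4. Application and Examples

Multiplying $f$ by a positive constant does not change $EP(f,Fix(T))$. We therefore normalize the step size to one.

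**Assumption 2.** The set $C$ satisfies (A1), and

(B1) $T:C\to C$ is nonexpansive.

(B2) $F:C\to H$ satisfies $f(x,y)\ge\langle F(x),y-x\rangle$ and $\|F(x)\|\le M$ for all $x,y\in C$, where $M\ge1$.

(B3) $U=I-F$ is $L$-Lipschitz, $L\ge2$, with area factor $q\in(0,1)$.

When $f(x,\cdot)$ is convex, (B2) says that $F(x)$ is a bounded choice of subgradient of $f(x,\cdot)$ at $x$.

**Theorem 3.** *Under Assumption 2, for every $\varepsilon\in(0,1]$, one can find $x\in C$ such that*
$$\|x-Tx\|\le\varepsilon\qquad\text{and}\qquad f(x,y)\ge-\varepsilon\quad\text{for all }y\in Fix(T).$$
*The number of evaluations of $F$, $T$ and $Pr_C$ is at most*
$$\left(\frac{LM}{(1-q)\varepsilon}\right)^{K_0(1+p)},\qquad p=\frac{\log(4L)}{\log(1/q)},$$
*where $K_0$ is an absolute constant. If $H=\mathbb R^n$, the distance from the output to the solution set of $EP(f,Fix(T))$ tends to zero as $\varepsilon\to0$.*

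**Proof.** Put $\theta=\varepsilon^2/(4M)$, $\delta=\theta\varepsilon/9$ and $m=\lceil\theta^{-1}\log(1/\delta)\rceil$. Fix $z_0\in C$. For $u\in H$, define an anchored iteration in the manner of Halpern [7]:
$$z_{i+1}(u)=Pr_C\big(\theta u+(1-\theta)Tz_i(u)\big).$$
By induction, each $z_i$ is nonexpansive in $u$, and $\|z_{m+1}(u)-z_m(u)\|\le(1-\theta)^m\le\delta$.

The mapping $S=z_m\circ U$ therefore satisfies Assumption 1. Algorithm 1 finds $x$ with $\|x-Sx\|\le\delta$. Each evaluation of $S$ uses one evaluation of $F$ and $m$ evaluations of $T$ and $Pr_C$. The stated count follows from Theorem 1.

Put $g=\theta F(x)+(1-\theta)(x-Tx)$ and $w=Pr_C(x-g)$. Then $\|g\|\le2$. Since $x-g=\theta Ux+(1-\theta)Tx$, we have $\|w-z_{m+1}(Ux)\|\le\delta$, and hence $\|w-x\|\le3\delta$. The characterization of the projection gives, for every $y\in C$,

$$\langle g,y-x\rangle\ge\langle x-w,y-w\rangle+\langle g,w-x\rangle\ge-9\delta=-\theta\varepsilon. \tag{19}$$

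If $y\in Fix(T)$, then $\langle x-Tx,y-x\rangle\le0$, because $I-T$ is monotone. So (19) gives
$$f(x,y)\ge\langle F(x),y-x\rangle\ge-\varepsilon .$$
Taking $y=Tx$ in (19), we get $(1-\theta)\|x-Tx\|^2\le2\theta M=\varepsilon^2/2$. Thus $\|x-Tx\|\le\varepsilon$.

In $\mathbb R^n$, the set $C$ is compact. By the continuity of $F$ and $T$, and by (B2), every cluster point of the outputs as $\varepsilon\to0$ is a solution. □

**Remark 2.** Algorithm 1 also applies directly to the composite step of [6]. Let $C$ be bounded and fix $\lambda>0$. If the proximal mapping $x^k\mapsto y^k$ is a Lipschitz area contraction, then so is $x^k\mapsto z^k$. Its residual can therefore be made smaller than any prescribed multiple of $\lambda$, at a cost independent of the dimension.

**Example 1.** Let $g:H\to\mathbb R$, $\psi:\mathbb R\to H$ and $W:H\to H$ be Lipschitz with constants $1$, $K$ and $b$. Put
$$U(x)=\psi(g(x))+W(x).$$
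At almost every point of a surface, some tangent direction is annihilated by the derivative of $g$. The mapping $U$ stretches this direction by at most $b$, and the orthogonal direction by at most $K+b$. So $U$ has area factor $b(K+b)$, and (B3) holds when $b(K+b)<1$. Compositions of such mappings with one another and with nonexpansive mappings also satisfy (B3).

For a concrete instance, let $C$ be the ball of radius $1/2$ about the origin in $\mathbb R^n$, let $T=I$, and let
$$U(x)=\max\{-\tfrac14,\min\{Kx_1,\tfrac14\}\}\,e_1,\qquad K>1 .$$
A Minty solution $x^*$ for $F=I-U$ would satisfy $\langle F(y),y-x^*\rangle\ge0$ for all $y\in C$. The choices $y=\pm e_1/8$ give $x_1^*\ge1/8$ and $x_1^*\le-1/8$. Hence Assumption 2 does not imply the existence of a Minty solution.

**Example 2.** For any Lipschitz $C^1$ function $\psi$, the planar mapping
$$U(x_1,x_2)=(\psi(x_1)+x_2,\;qx_1)$$
has area factor $q$. On bounded sets this family includes the Hénon mappings [8]. Thus (B3) allows the iteration of $U$ itself to be chaotic.

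**Example 3.** Let $F:H\to H$ be $C^1$ and $K$-Lipschitz. Suppose that, for some $\mu>0$ and all orthonormal $a,b$,
$$\langle DF(x)a,a\rangle+\langle DF(x)b,b\rangle\ge2\mu .$$
This is the condition used for flows in [14, 17, 20], and it holds for strongly monotone $F$. With $\lambda=\mu/K^2$ and $A=I-\lambda DF(x)$,
$$\|Aa\wedge Ab\|\le\tfrac12(\|Aa\|^2+\|Ab\|^2)\le1-\mu^2/K^2 .$$
So $\lambda F$ satisfies (B3). Examples 1 and 2 need not satisfy this condition.

## 5. Conclusion

For Lipschitz self-mappings of bounded closed convex sets in Hilbert space, contraction of areas is enough to find approximate fixed points with a dimension-free number of evaluations. The area factor one is the exact threshold for guaranteeing that such points exist. Since the condition is preserved by nonexpansive mappings, it gives a class of nonmonotone equilibrium problems over fixed point sets that can be solved to any accuracy with no hypothesis on the iterates.

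Two questions remain open here. We obtain exact fixed points in infinite dimension only in the smooth setting of Theorem 2(c), and we do not know whether Assumption 1 alone suffices. We also do not know whether the exponent in Theorem 1 must depend on $L$ and $q$.
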